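# A scaled Bregman dichotomy, with dimension bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled Bregman theorem of Nock, Menon and Ong turns a function of the geodesic distance on the sphere or the hyperboloid into a Bregman divergence over lifted data. We determine how far this reduction extends in nonpositive curvature. We allow any monotone loss, any lifting map, any scaling, a non-convex generator and an arbitrary constant-factor error. A Hadamard manifold, or any CAT(0) space, has such a lift in finite dimension if and only if it is doubling, or it is Gromov hyperbolic and locally doubling. The two divergences of the original reduction then suffice. For symmetric spaces that have no lift, we bound the dimension needed on a ball of radius $R$. At a fixed, sufficiently large error factor, it is $\Theta(R)$ for $n\times n$ positive definite matrices with $n\ge3$, and $\Theta(\sqrt R\log R)$ for a product of two hyperbolic spaces.

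## 1 Introduction: the reach of Bregman reductions

Writing a loss as a Bregman divergence gives access to a large toolbox for centroids, clustering and proximity search. For a differentiable generator $\varphi$, convex or not, put
$$D_\varphi(u\|v)=\varphi(u)-\varphi(v)-(u-v)^\top\nabla\varphi(v).$$
Nock, Menon and Ong (2016) found when $g(x)D_\varphi(x/g(x)\|y/g(y))$ equals the Bregman distortion generated by $g(x)\varphi(x/g(x))$. They applied this to two curved manifolds with geodesic distance $d$. After adding one coordinate, both the loss $1-\cos d$ on the sphere and the loss $\cosh d-1$ on the hyperboloid take Bregman form.

Which other geometries can be treated in this way, and how many coordinates do they need? Natural candidates are the space $\mathrm{SPD}(n)$ of positive definite matrices with its affine-invariant metric, and the product manifolds of Gu et al. (2019). Ruling out an exact identity would not settle the matter, because an approximation guarantee survives a constant-factor error. We therefore allow such an error, and we let the reduction choose its own loss. We prove three results (see Table 1):

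- a characterisation of the nonpositively curved spaces that have a lift, with no symmetry assumption (§2);
- matching dimension bounds for $\mathrm{SPD}(n)$, $n\ge3$, where no generator improves on the order achieved by squared Euclidean distance (§3);
- matching bounds for products of two hyperbolic spaces, where the LogDet generator gives an almost quadratic saving (§4).

| Space | Arbitrary generator | Squared Euclidean distance |
|---|---|---|
| $\mathbb H^a$ | $\Theta(1)$ | $\Theta(R)$ |
| $\mathbb H^a\times\mathbb R$, $\mathrm{SPD}(2)$ | $\Omega(\sqrt{R\log R})$, $O(\sqrt R\log R)$ | $\Theta(R)$ |
| $\mathbb H^a\times\mathbb H^b$ | $\Theta(\sqrt R\log R)$ | $\Theta(R)$ |
| $\mathrm{SPD}(n)$, $n\ge3$ | $\Theta(R)$ | $\Theta(R)$ |

*Table 1: Least dimension of a lift of a ball of radius $R$, for a fixed space and a fixed, sufficiently large error factor. Here $a,b\ge2$.*

The closest positive results are two embedding theorems. Assouad (1983) embeds $(X,\sqrt d)$ in a Euclidean space when $X$ is doubling. Bonk and Schramm (2000) embed Gromov hyperbolic spaces of bounded growth in a hyperboloid. Our first result is a joint converse to these theorems in nonpositive curvature.

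The earlier obstructions that we know of require exactness or fix the loss. Feragen et al. (2015) show that geodesic Gaussian kernels are positive definite at all bandwidths only on flat spaces. Balov (2008) studies the exact rank of distance kernels. Muravya et al. (2026) study relative-error representations of finite metrics by indefinite quadratic forms. Bhattacharya et al. (2009) and Acharyya et al. (2013) go in the opposite direction, from divergences to metrics. The main new difficulty here is to obtain a lower bound for all losses at once.

All proofs are in the appendices.

## 2 Main result: the scaled Bregman dichotomy

A *loss* is a nondecreasing function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. A *$K$-lift of dimension $N$* of a metric space $(X,d)$ consists of a loss $f$, a map $\Phi$ from $X$ to an open set $\Omega\subseteq\mathbb R^N$, a differentiable $\varphi:\Omega\to\mathbb R$ and a scaling $g:X\to\mathbb R\setminus\{0\}$, such that
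$$f(d(x,y))\le\bigl|g(x)D_\varphi(\Phi x\|\Phi y)\bigr|\le Kf(d(x,y))\qquad(x,y\in X).\tag{1}$$
No continuity of $f$, $\Phi$ or $g$ is assumed. The lift is *convex* if $g\equiv1$, $\Omega$ is convex, and $\varphi$ is smooth and strictly convex.

With $|g|$ read as a weight on data points, (1) says that every clustering cost $\sum_i\min_jf(d(x_i,c_j))$, with centres in $X$, is preserved within a factor $K$. Both constructions of Nock et al. are $1$-lifts. Their imaginary coordinate for the hyperboloid amounts to a real, indefinite quadratic generator.

We recall the geometric terms.

- A geodesic space is *CAT(0)* if its triangles are no fatter than Euclidean ones. Examples are Hadamard manifolds, that is, complete simply connected manifolds of nonpositive curvature.
- It is *Gromov hyperbolic* if each side of every geodesic triangle lies within a fixed distance of the union of the other two.
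- It is *doubling* if, for some $M$, every ball is covered by $M$ balls of half the radius. It is *locally doubling* if this holds for all balls up to some fixed positive radius.

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constant factors.

**Theorem 1.** *For a CAT(0) space $X$, the following are equivalent.*

*(a) $X$ has a $K$-lift of finite dimension for some finite $K$.*

*(b) $X$ is doubling, or $X$ is Gromov hyperbolic and locally doubling.*

*(c) For some $N$, there is a map $\Phi:X\to\mathbb R^N$ with*
$$\|\Phi x-\Phi y\|^2\asymp d(x,y),$$
*or there are a map $\Phi:X\to\mathbb H^N$ and $\lambda>0$ with*
$$\cosh d(\Phi x,\Phi y)-1\asymp e^{\lambda d(x,y)}-1.$$

*When these hold, the lift can be chosen convex.*

Thus non-convex generators, scalings and other losses reach no further CAT(0) spaces. The main implication is (a)$\Rightarrow$(b). A large Euclidean disc forces the loss to grow slowly at one scale. Slow growth at one scale forces it at every smaller scale, and a slowly growing loss forces the space to be doubling.

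**Remark.** The lower bounds use only that $k(x,y)=g(x)D_\varphi(\Phi x\|\Phi y)$ is a sum of $N+2$ products of a function of $x$ and a function of $y$. They therefore hold for every kernel with
$$\operatorname{rank}k\le r,\qquad f(d(x,y))\le|k(x,y)|\le Kf(d(x,y)),\tag{2}$$
where $r=N+2$. This includes scalings of both arguments and different lifts for the two arguments.

**Example.** Every Hadamard manifold with curvature between two negative constants has a lift. The spaces $\mathbb H^2\times\mathbb R$, $\mathbb H^2\times\mathbb H^2$ and $\mathrm{SPD}(n)$, $n\ge2$, have none. Each contains a Euclidean plane, so it is not hyperbolic, and a hyperbolic plane, so it is not doubling.

**Example.** The implications (b)$\Rightarrow$(c)$\Rightarrow$(a) hold for all geodesic spaces, but (a)$\Rightarrow$(b) needs the curvature assumption. Give $\mathbb H^2\times\mathbb H^2$ the metric $d_1+d_2$, which is within a factor $\sqrt2$ of the Riemannian one. Since $0\le\sinh d_1\sinh d_2\le\cosh d_1\cosh d_2-1$,
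$$\cosh d_1\cosh d_2-1\le\cosh(d_1+d_2)-1\le2(\cosh d_1\cosh d_2-1).$$
By Lemma 9, the whole space has a convex $2$-lift of dimension $9$. Yet it is neither doubling nor hyperbolic.

## 3 Positive definite matrices: dimension linear in the radius

In this section and the next, $X$ is a simply connected, non-flat symmetric space of nonpositive curvature. Its *rank* is the largest dimension of an isometrically embedded Euclidean space; $\mathrm{SPD}(n)$ has rank $n$. Let $N_X(R,K)$ be the least dimension of a $K$-lift of a ball of radius $R$. Every ingredient of the lift, including the loss, may depend on $R$ and $K$. We assume
$$K\ge2,\qquad\Lambda:=R/\log K\ge\Lambda_0.$$
The constants $\Lambda_0$ and $K_0$, and all implied constants, depend only on $X$.

**Theorem 2.** *If $X$ has rank at least three, then $N_X(R,K)\gtrsim\Lambda$.*

*In every rank, for $K\ge K_0$, the least dimension of a $K$-lift of the ball with $\varphi=\|\cdot\|^2$ and $g\equiv1$ is $\asymp\Lambda$. In particular, $N_X(R,K)\asymp\Lambda$ in rank at least three, for $K\ge K_0$.*

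For example, fix $n\ge3$ and consider the matrices in $\mathrm{SPD}(n)$ with spectrum in $[1/\chi,\chi]$. They contain the ball of radius $\log\chi$ about the identity. Any $N$-dimensional $K$-lift of them therefore has $\max\{K,2\}\ge\chi^{c/N}$, where $c>0$ depends only on $n$.

## 4 Products of hyperbolic spaces: a square-root saving via LogDet

In rank two, the choice of generator matters.

**Theorem 3.** *Let $X$ have rank two.*

*(i) $N_X(R,K)\gtrsim\sqrt{\Lambda\log\Lambda}$.*

*(ii) Suppose $X=X_1\times X_2$ with factors of rank one, one of which may be $\mathbb R$. For $K\ge K_0$, the ball has a convex $K$-lift of dimension $\lesssim\sqrt\Lambda\log\Lambda$.*

*(iii) If $X$ is such a product and neither factor is $\mathbb R$, then $N_X(R,K)\gtrsim\sqrt R\log R/\log K$. Hence $N_X(R,K)=\Theta(\sqrt R\log R)$ for each fixed $K\ge K_0$.*

The generator in (ii) is a sum of LogDet terms, restricted to linear spaces of matrices, and one squared norm. The loss is a multiple of $e^{\lambda t}/\sqrt{1+\lambda t}-1$.

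The rate has a geometric explanation. Approximating $\sqrt{d_1^2+d_2^2}$ within an additive constant takes about $\sqrt R$ linear functions $d_1\cos\theta+d_2\sin\theta$, as in the approximation of a circle by a polygon. Representing the exponential of one of them costs about $1/(\sin\theta\cos\theta)$ coordinates. The costs add up to a harmonic sum. The lower bound shows that no other loss or generator avoids this total.

## 5 Conclusion

Among CAT(0) spaces, the Euclidean and hyperboloid divergences of Nock et al. already handle every space that any scaled Bregman reduction can handle within a constant factor. On non-flat symmetric spaces of higher rank, the dimension must grow polynomially with the radius of the data.

Two gaps remain in rank two. For a rank-one space times $\mathbb R$, our bounds differ by a factor $\sqrt{\log R}$. For irreducible spaces such as $\mathrm{SL}_3(\mathbb R)/\mathrm{SO}(3)$, they only place the dimension between $\sqrt{R\log R}$ and $R$. Also, the upper bounds require $K\ge K_0$, so the optimal dimension for $K$ near $1$ is not determined.

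## Appendix A: Helper lemmas

A set is *$s$-separated* if its distinct points are at distance at least $s$. In a geodesic space, local doubling extends to all radii up to any fixed bound, with a constant depending on the bound. Indeed, if $M$ balls of radius $\epsilon$ cover each ball of radius $2\epsilon$, then by induction $M^{j-1}$ of them cover each ball of radius $j\epsilon$.

### A.1 Consequences of low rank

We use two standard tools. One is the volume bound below; see Alon (2009) for related rank arguments. The other is that a strictly diagonally dominant matrix is nonsingular. Applying it after rescaling rows and columns is in the spirit of tropical rank (Develin et al., 2005).

**Lemma 4.** *In a normed space of dimension at most $r$, an $a$-separated set of vectors of norm at most $A$ has at most $(1+2A/a)^r$ elements. Under (2), a set with all pairwise distances in $[t,t']$, $t>0$, has at most $(1+2Kf(t')/f(t))^r$ points.*

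*Proof.* The open balls of radius $a/2$ about the vectors are disjoint and lie in a ball of radius $A+a/2$. Comparing volumes gives the first claim.

For the second, take the rows of $k$ on any finite subset, with the sup norm. Their norms are at most $Kf(t')$. Rows $x\ne y$ differ by at least $f(t)$ in column $y$, because $k(y,y)=0$. ∎

**Lemma 5 (one slow scale controls all smaller scales).** *Let $\beta>1$, and suppose (2) holds on a geodesic segment of length $\beta T$. If $f(\beta T)\le Bf(T)$, then*
$$f(2t)\le Cf(t)\qquad(0<t\le T/2),$$
*where $C$ depends only on $r,K,\beta,B$.*

*Proof.* Put $\epsilon=(\beta-1)/(2\beta r)$. Choose $p>0$ so large that
$$B\left(\frac3{2+\beta}\right)^p\le\frac12,\qquad2rKe^{-p\epsilon^2/16}<1.$$
We show that $C=2\cdot3^p$ works. Suppose instead that $f(2t)>2\cdot3^pf(t)$ for some $t\in(0,T/2]$.

The function $F(u)=f(u)/(u+t)^p$ is bounded on $[0,\beta T]$. Pick $v$ with $F(v)>\frac12\sup F$. For $u\le t$, we have $F(u)\le f(t)/t^p<F(2t)/2$. For $u\ge(1+\beta)T/2$, we have
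$$F(u)\le B\left(\frac{T+t}{u+t}\right)^pF(T)\le B\left(\frac3{2+\beta}\right)^pF(T)\le\frac{F(T)}2.$$
Thus $t<v<(1+\beta)T/2$.

Put $s=\epsilon v$ and $\eta=s/(v+t)\in[\epsilon/2,\epsilon]$. For integers $|j|\le r$, we have $v+js\in[v/2,\beta T]$ and $|j\eta|\le1/2$. Since $\log(1+z)\le z-z^2/4$ for $|z|\le1/2$,
$$f(v+js)\le2f(v)(1+j\eta)^p\le2f(v)\,e^{pj\eta}\,e^{-p\epsilon^2/16}\qquad(0<|j|\le r).$$

Identify the segment with $[0,\beta T]$ and form the matrix
$$M_{ij}=e^{p\eta i}\,k(is,\,v+js)\,e^{-p\eta j},\qquad0\le i,j\le r.$$
Its diagonal entries have modulus at least $f(v)$. All other entries have modulus less than $f(v)/r$. So it has rank $r+1$, contradicting (2). ∎

### A.2 Antipodal configurations

An *asymptotic cone* of $X$ is an ultralimit of the spaces $(X,d/\rho_n,o_n)$, with $\rho_n\to\infty$ and arbitrary base points. A geodesic space is Gromov hyperbolic if, in all its asymptotic cones, every geodesic triangle is a tripod (Gromov, 1993, §2.A; Druţu and Kapovich, 2018, Ch. 11).

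We also use four facts about CAT(0) spaces (Bridson and Haefliger, 1999, II.2.4, II.2.9, II.3.1, II.3.10):

- If $q\ne x$ is the point of a segment nearest to $x$, then $\angle_q(x,w)\ge\pi/2$ for every other point $w$ of the segment.
- If one angle of a triangle equals its Euclidean comparison angle, then its convex hull is isometric to the filled comparison triangle.
- Angles are limits of comparison angles as the two sides shrink.
- Ultralimits of CAT(0) spaces are CAT(0).

**Lemma 6.** *For every $m\ge2$ there is $\beta>1$ with the following property. If a CAT(0) space is not Gromov hyperbolic, then for arbitrarily large $T$ it contains points $x_1,\dots,x_m,y_1,\dots,y_m$ with*
$$d(x_i,y_i)>\beta T,\qquad d(x_i,y_j)<T\quad(i\ne j).\tag{3}$$

*Proof.* Take $m$ equally spaced points $x_i$ on a Euclidean circle and their antipodes $y_i$. They satisfy (3) for some $T$ and some $\beta=\beta(m)>1$.

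Choose an asymptotic cone $Y$ with a triangle $xyz$ that is not a tripod. Let $q$ be the point of $[y,z]$ nearest to $x$. Then $q\ne x$. Suppose that each $w\in\{y,z\}\setminus\{q\}$ had $\angle_q(x,w)=\pi$. Then $[x,y]$ and $[x,z]$ would both pass through $q$, and the triangle would be a tripod. Hence two segments from $q$ meet at an angle $\alpha\in[\pi/2,\pi)$.

In an ultralimit $Y'$ of $(Y,nd,q)$, these segments become rays $\zeta,\zeta'$ with
$$d(\zeta(s),\zeta'(t))^2=s^2+t^2-2st\cos\alpha.$$
So $\zeta(0),\zeta(1),\zeta'(1)$ span a nondegenerate flat triangle. This triangle contains a circle, and hence a configuration (3).

Finitely many strict inequalities pass from an ultralimit to almost all terms of the sequence. Thus $Y$ contains a configuration (3) at some scale $T_0>0$. For the same reason, the original space contains such configurations at scales $\rho_nT_0$, for infinitely many $n$. ∎

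### A.3 Embeddings

An *$(n,\gamma)$-cover at scale $s$* is a cover by $n$ families of sets of diameter at most $\gamma s$, such that distinct sets of one family are at distance at least $s$. Lang and Schlichenmaier (2005, Lemma 2.3 and Propositions 2.5 and 3.6 of the arXiv version) provide such covers, with fixed $n$ and $\gamma$, in the following cases:

- at all scales, for doubling spaces and for homogeneous Hadamard manifolds;
- at all scales up to any fixed bound, for locally doubling geodesic spaces.

The next lemma is a variant of Assouad's construction. Related trade-offs are due to Abraham et al. (2008) and Naor and Neiman (2012). We include a proof because we need the error to be independent of the doubling constant and of the exponent.

**Lemma 7.** *Given $n,\gamma$, there are $A_0,C$ with the following property. Let $0<a\le1/2$, $A\ge A_0$, $\tau=A^{1/a}$ and $s_*\in(0,\infty]$. Suppose that, at each finite scale $s\le s_*$, the space $Y$ has an $(n,\gamma)$-cover, and every $s$-separated subset of a ball of radius $\tau^2s$ has at most $M$ points. Then there is $\Psi:Y\to\mathbb R^D$, with $D\le C(1+\log M/\log A)$, such that*
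$$\|\Psi x-\Psi y\|\le C\min\{d(x,y),s_*\}^a\quad\text{for all }x,y,$$
$$\|\Psi x-\Psi y\|\ge A^{-2}d(x,y)^a\quad\text{if }d(x,y)\le s_*.$$

*Proof.* Put $\delta=A^{-1/2}$. By volume, the unit ball of $\mathbb R^q$ contains a $\delta$-separated set of at least $\delta^{-q}$ points. Lifting to a hemisphere gives $M$ unit vectors that are $\delta$-separated, in dimension $O(1+\log M/\log A)$. Call them labels.

Use the scales $s_j=s_*\tau^j$, $j\le0$. If $s_*=\infty$, use $s_j=\tau^j$, $j\in\mathbb Z$. Consider family $i$ at scale $s_j$. Give each set $U$ in it a label $v_U$, so that sets within distance $(\gamma+2)\tau s_j$ have different labels. This can be done greedily. For large $A_0$, representatives of $U$ and of the sets this close to it are $s_j$-separated and lie in a ball of radius $\tau^2s_j$, so there are at most $M$ of them.

Define
$$G_{ij}(x)=\sum_U\max\{0,1-2d(x,U)/s_j\}\,v_U.$$
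At most one term is nonzero at each point. So $\|G_{ij}\|\le1$, and $G_{ij}$ is $4/s_j$-Lipschitz. Fix $o\in Y$, and let $\Psi$ have the $3n$ blocks
$$\sum_{j\equiv e\ (\mathrm{mod}\ 3)}s_j^a\bigl(G_{ij}(x)-G_{ij}(o)\bigr),\qquad1\le i\le n,\quad e\in\{0,1,2\}.$$
Between points at distance $d$, term $j$ changes by at most $s_j^a\min\{2,4d/s_j\}$. Since $\tau^{1-a}\ge\tau^a=A\ge2$, summing geometric series gives convergence and the upper bound.

For the lower bound, choose $j$ with $(\gamma+1)s_j<d(x,y)\le(\gamma+1)\tau s_j$. Choose $i$ such that $x$ lies in a set $U$ of family $i$ at this scale. Then $G_{ij}(x)=v_U$ and $d(y,U)>s_j$. So $G_{ij}(y)$ is either zero or equal to $wv'$, with $0<w\le1$ and a label $v'\ne v_U$. In the latter case,
$$\delta\le\|v_U-wv'\|+(1-w)\le2\|v_U-wv'\|.$$
Term $j$ thus changes by at least $s_j^a\delta/2$. The other terms of its block change in total by at most
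$$4s_j^aA^{-3}+8(\gamma+1)s_j^a\tau^{3a-2}\le(8\gamma+12)s_j^a/A,$$
because $3a-2\le-a$. For large $A_0$, we conclude that
$$\|\Psi x-\Psi y\|\ge\frac{s_j^a\delta}4\ge\frac{d(x,y)^a}{4(\gamma+1)A^{3/2}}\ge A^{-2}d(x,y)^a.\qquad∎$$

We use the hyperboloid model $\mathbb H^D=\{p:Q(p)=1,\ p_0>0\}$, where $Q(p)=p_0^2-\sum_{i=1}^Dp_i^2$. In it, $\cosh d(p,q)=p_0q_0-\sum_{i\ge1}p_iq_i$.

**Lemma 8.** *Let $X$ be geodesic, Gromov hyperbolic and locally doubling. There are $\lambda,C>0$ such that, for every $a\in(0,\lambda]$, there is a $C$-Lipschitz map $F_a:X\to\mathbb H^D$ with $D\le C/a$ and*
$$|d(F_ax,F_ay)-a\,d(x,y)|\le C.$$

*Proof.* Bonk and Schramm (2000, Theorem 1.1) treat geodesic hyperbolic spaces in which, for some $\rho'>\rho>0$, boundedly many balls of radius $\rho$ cover each ball of radius $\rho'$. For such a space they give a map into some $\mathbb H^n$ that multiplies distances by a constant $\lambda_0>0$, up to bounded additive error. This applies to $X$.

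In upper half-space coordinates, in any dimension,
$$\cosh d=\frac{\|u-u'\|^2+h^2+h'^2}{2hh'},\qquad\text{so}\qquad d=\log\frac{\max\{\|u-u'\|,h,h'\}^2}{hh'}+O(1).$$
Put $\lambda=\lambda_0/2$ and $b=a/\lambda_0$. Apply Lemma 7 to $\mathbb R^{n-1}$ with exponent $b$, $A=A_0$, $s_*=\infty$ and $M\le(3\tau^2)^{n-1}$. The resulting $\Psi$ has dimension $O(1/b)$. By the displayed formula, $(u,h)\mapsto(\Psi u,h^b)$ multiplies hyperbolic distances by $b$, up to an additive error bounded independently of $b$. The composite map $F$ therefore has all the required properties except Lipschitz continuity.

To smooth it, take a maximal $1$-separated set $S\subseteq X$. In the hyperboloid model, put
$$v(x)=\sum_{z\in S}\max\{0,2-d(x,z)\}F(z),\qquad F_a(x)=v(x)/\sqrt{Q(v(x))}.$$
The weights sum to at least $1$, so $Q(v(x))\ge1$. On a unit ball about a point $x$, boundedly many $z$ contribute, and their images are at bounded distance from $F(x)$. The construction commutes with Lorentz isometries. After moving $F(x)$ to $(1,0,\dots,0)$, these images have bounded Euclidean norm.

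It follows that $F_a(x)$ is at bounded distance from $F(x)$, and that $F_a$ is Lipschitz on this ball. The bounds do not depend on $x$, $a$ or $D$. Since $X$ is geodesic, the Lipschitz bound is global. ∎

The last lemma uses the classical spin representation of the Lorentz cone.

**Lemma 9.** *On $\mathbb H^D\times\mathbb H^{D'}$, the kernel $\cosh d(p,q)\cosh d(p',q')-1$ is a Bregman divergence between lifted points. The generator is smooth and strictly convex on an open convex cone of dimension $(D+1)(D'+1)$.*

*Proof.* Let $U=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $V=\operatorname{diag}(1,-1)$ and $E_i=V^{\otimes(i-1)}\otimes U\otimes I^{\otimes(D-i)}$. The $E_i$ are symmetric and traceless, they anticommute, and $E_i^2=I$.

For $p\in\mathbb H^D$, put $A(p)=p_0I+\sum_ip_iE_i$. Its eigenvalues are $p_0\pm\sqrt{p_0^2-1}$, with equal multiplicities. So it is positive definite with determinant $1$, and its inverse is $p_0I-\sum_ip_iE_i$. Consequently,
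$$2^{-D}\operatorname{tr}\bigl(A(p)A(q)^{-1}\bigr)=\cosh d(p,q).$$

Lift $(p,p')$ to $A(p)\otimes A(p')$. These matrices lie in a linear space of dimension $(D+1)(D'+1)$. On its positive definite cone, take $\varphi=-2^{-D-D'}\log\det$. For matrices $P,P'$ of determinant $1$,
$$D_\varphi(P\|P')=2^{-D-D'}\operatorname{tr}(PP'^{-1})-1.$$
The trace of a tensor product is the product of the traces, which gives the claim. ∎

## Appendix B: Proofs of the main results

### B.1 Proof of Theorem 1

Assume that $X$ has more than one point.

**(a)$\Rightarrow$(b).** Take a segment of some length $2T>0$. Lemma 5, with $\beta=2$ and $B=f(2T)/f(T)$, gives $f(2t)\le Cf(t)$ for $t\le T/2$. For these $t$, Lemma 4 shows that a $t/2$-separated subset of a ball of radius $t$ has at most $(1+2KC^2)^r$ points. The balls of radius $t/2$ about a maximal such subset cover the ball. Hence $X$ is locally doubling.

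Suppose that $X$ is not hyperbolic. Apply Lemma 6 with $m=r+1$. The matrix $(k(x_i,y_j))$ is singular, so it is not strictly diagonally dominant. Therefore
$$f(\beta T)\le rKf(T).$$
This holds for arbitrarily large $T$, and each time $[x_1,y_1]$ contains a segment of length $\beta T$. Lemma 5 with $B=rK$ now gives $f(2t)\le Cf(t)$ for all $t>0$, with a single $C$. The preceding covering argument then applies at every radius, so $X$ is doubling.

**(b)$\Rightarrow$(c).** In the doubling case, use Lemma 7 with $a=1/2$ and $s_*=\infty$. This is Assouad's theorem.

In the hyperbolic case, take $F=F_\lambda$ from Lemma 8. Choose $t_0>0$ such that $\cosh d(Fx,Fy)-1\asymp e^{\lambda d(x,y)}$ whenever $d(x,y)\ge t_0$. Below $t_0$, this kernel is $O(d(x,y)^2)$. Lemma 7, with $a=1/2$ and $s_*=t_0$, gives a bounded map $G$ into a Euclidean space with
$$\|Gx-Gy\|^2\asymp d(x,y)\qquad\text{when }d(x,y)\le t_0.\tag{4}$$

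Put $\rho_x=\sqrt{1+\|Gx\|^2}$. Then $\Phi x=(\rho_xFx,Gx)$ lies on a hyperboloid, and
$$\cosh d(\Phi x,\Phi y)-1=\rho_x\rho_y\bigl(\cosh d(Fx,Fy)-1\bigr)+\tfrac12\bigl(\|Gx-Gy\|^2-(\rho_x-\rho_y)^2\bigr).$$
On a bounded ball, $u\mapsto\sqrt{1+\|u\|^2}$ has Lipschitz constant less than $1$. So the last term is $\asymp\|Gx-Gy\|^2$. The sum is thus $\asymp d(x,y)$ below $t_0$, and $\asymp e^{\lambda d(x,y)}$ above it.

**(c)$\Rightarrow$(a).** Squared Euclidean distance has a smooth, strictly convex generator. So does $\cosh d-1$, by Lemma 9 with the second coordinate held fixed. ∎

### B.2 Lower bounds in Theorems 2 and 3

**Reduction to a product.** If $X$ has rank $n$, it contains a totally geodesic product of a hyperbolic plane and $\mathbb R^{n-1}$. In $\mathrm{SPD}(n)$, take the block diagonal matrices with one $2\times2$ block and all other blocks $1\times1$. In general, take the $\mathfrak{sl}_2$ subalgebra attached to a restricted root, together with the kernel of that root, which commutes with it (see Helgason, 1978). Add the Euclidean factor of $X$, if there is one. In a Hadamard manifold, this inclusion preserves distances.

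After rescaling the metric, it suffices to bound $r$ in (2) on a ball of radius $R$ in $\mathbb H^2\times Z$, where

- $Z=\mathbb R^2$ for Theorem 2;
- $Z=\mathbb R$ for Theorem 3(i);
- $Z$ is a hyperbolic plane of some constant curvature for Theorem 3(iii).

For large $\Lambda_0$, the bounds below force $r\ge4$. They then also hold for $N=r-2\ge r/2$.

**Two distance estimates.** Write $h(\rho,\xi)$ and $z(\rho,\psi)$ for polar coordinates in $\mathbb H^2$ and $Z$. When $Z=\mathbb R$, only the angles $0$ and $\pi$ occur.

For $w>0$, let $S(w)$ be a set of $n_w=\lfloor2e^w\rfloor\ge\max\{2,e^w\}$ equally spaced angles. Distinct $\xi,\xi'\in S(w)$ satisfy
$$2\rho-2w\le d\bigl(h(\rho,\xi),h(\rho,\xi')\bigr)\le2\rho.\tag{5}$$
Indeed, $\sinh(d/2)\ge\sinh\rho\,\sin(\pi/n_w)\ge e^{-w}\sinh\rho\ge\sinh(\rho-w)$.

Next let $Z$ be a plane and let $T$ be large. For $\rho,\rho'\in[T/4,T/2]$ and $\Delta=|\psi-\psi'|\le1$,
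$$d\bigl(z(\rho,\psi),z(\rho',\psi'+\pi)\bigr)\le\rho+\rho'-\kappa\Delta^2.\tag{6}$$
Here $\kappa=T/24$ in the Euclidean case. In the hyperbolic case, $\kappa$ is a positive constant, so $\kappa\le T/24$ for large $T$.

To check (6), use $1-\cos\Delta\ge\Delta^2/3$. In the Euclidean case, $d^2=(\rho+\rho')^2-2\rho\rho'(1-\cos\Delta)$ and $\rho\rho'/(\rho+\rho')\ge T/8$, which gives the claim. In curvature $-1$, for $\rho,\rho'\ge1$,
$$\cosh d=\cosh(\rho+\rho')-\sinh\rho\sinh\rho'\,(1-\cos\Delta)\le(1-\Delta^2/9)\cosh(\rho+\rho').$$
Since $\log\cosh$ is $1$-Lipschitz, $\kappa=1/9$ works. Other curvatures follow by scaling.

**Step 1: a window adapted to the loss.** Put $p=8+\log_2K$. Choose $t\in(0,R)$ with
$$f(t)(R-t)^p\ge\tfrac12\sup_{0\le u\le R}f(u)(R-u)^p.$$
Divide $f$ and $k$ by $f(t)$. Put $\ell=R-t$ and $T=R-\ell/2\in[R/2,R]$. At distance $d<R$, we have $|k|\le2K(\ell/(R-d))^p$. Consequently,
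$$1\le|k|\le512K^2\qquad\text{if }T-\ell/2\le d\le T,\tag{7}$$
$$|k|\le\nu^{-8}/128\qquad\text{if }d\le T-2\ell\nu,\ \nu\ge1.\tag{8}$$

Suppose first that $\ell>T/64$. Apply (5) with $\rho=T/2$ and $w=\ell/4$. Since $f(T)\le2^{p+1}=512K$, Lemma 4 gives $e^{\ell/4}\le(1+1024K^2)^r$. Hence $r\gtrsim\Lambda$, which implies all three bounds. From now on, assume $\ell\le T/64$.

**Step 2: blocks of points.** Put
$$\delta=4\sqrt{\ell/T}\le\tfrac12,\qquad m=\lfloor1/(2\delta)\rfloor,\qquad a_i=i\delta,\qquad b_i=\sqrt{1-a_i^2},\qquad w_i=\frac\ell{4a_i}\qquad(1\le i\le m).$$
If $Z$ is a plane, put $m'=\lfloor\sqrt{\kappa/(8\ell)}\rfloor+1$ and $\psi_j=j\sqrt{8\ell/\kappa}\in[0,1]$ for $0\le j<m'$. If $Z=\mathbb R$, put $m'=1$ and $\psi_0=0$.

Block $(i,j)$ has, for each $\xi\in S(w_i)$, a row point and a column point:
$$x_{ij\xi}=\bigl(h(Ta_i/2,\xi),\,z(Tb_i/2,\psi_j)\bigr),\qquad y_{ij\xi}=\bigl(h(Ta_i/2,\xi),\,z(Tb_i/2,\psi_j+\pi)\bigr).$$
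All these points are at distance $T/2$ from the centre. Let $d=\sqrt{d_H^2+d_Z^2}$ be the distance from $x_{ij\xi}$ to $y_{i'j'\xi'}$. There are three cases.

*Same block, $\xi\ne\xi'$.* Here $d_Z=Tb_i$. By (5) and Cauchy–Schwarz,
$$T\ge d\ge a_id_H+b_id_Z\ge T-2a_iw_i=T-\ell/2.$$
So (7) applies.

*Same block, $\xi=\xi'$.* Here $d=Tb_i\le T-T\delta^2/2=T-8\ell$. So $|k|\le1/128$ by (8).

*Different blocks.* Put $A=T(a_i+a_{i'})/2$, $B=T(b_i+b_{i'})/2\ge T/2$ and $E=8\ell(j-j')^2\le T/24$. The triangle inequality and (6) give $d_H\le A$ and $d_Z\le B-E$. The parallelogram law gives $A^2+B^2\le T^2-T^2\delta^2(i-i')^2/4$. With $\nu=(i-i')^2+(j-j')^2$, it follows that
$$d^2\le A^2+B^2-BE\le T^2-4\ell T\nu.$$
Thus $d\le T-2\ell\nu$, and $|k|\le\nu^{-8}/128$.

We have $\sum_{u\in\mathbb Z^2\setminus\{0\}}\|u\|^{-16}<5$. Hence, if we fix a column and choose one row from each other block, the moduli of the resulting entries sum to less than $5/128$.

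**Step 3: two bounds on the rank.** Choose one row and one column in each block, with different angles $\xi\ne\xi'$. The resulting matrix is strictly diagonally dominant, so
$$r\ge mm'.\tag{9}$$

Next, let $\sigma$ choose one angle in each block. Let $v_\sigma$ be the sum of the chosen rows, viewed as a vector indexed by all column points. These vectors lie in a space of dimension at most $r$, and their sup norms are at most $512K^2+1$.

Suppose that $\sigma$ and $\sigma'$ differ in block $(i,j)$. In column $y_{ij\sigma(i,j)}$, we have $|v_\sigma|\le6/128$ and $|v_{\sigma'}|\ge123/128$. So the vectors are $1/2$-separated. Lemma 4 gives
$$\exp\Bigl(m'\sum_{i=1}^mw_i\Bigr)\le(2048K^2+5)^r\le K^{14r}.$$
Write $H_m=\sum_{i=1}^m1/i$. Then $\sum_iw_i=T\delta H_m/64$. Since $\delta\ge1/(4m)$ and $T\ge R/2$,
$$r\gtrsim\Lambda\,\frac{m'H_m}m.\tag{10}$$

**Step 4: eliminating the window.**

If $Z=\mathbb R^2$, then $m'\ge\sqrt{T/(192\ell)}\ge m/2$. So (10) gives $r\gtrsim\Lambda$.

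If $Z=\mathbb R$, then $m\le r$ by (9). Since $H_m/m$ decreases, (10) gives $r^2\gtrsim\Lambda H_r$. This yields first $r\gtrsim\sqrt\Lambda$, and then $r\gtrsim\sqrt{\Lambda\log\Lambda}$.

If $Z$ is hyperbolic, then $m'\gtrsim\max\{1,\ell^{-1/2}\}\gtrsim\max\{1,m/\sqrt R\}$. So
$$r\log K\gtrsim RH_m\max\{1/m,1/\sqrt R\}\gtrsim\sqrt R\log R.$$
For $m\le\sqrt R$, the last step uses that $H_m/m$ decreases. For $m>\sqrt R$, it uses $H_m\ge\frac12\log R$.

**Squared Euclidean lifts.** Suppose $k(x,y)=\|\Phi x-\Phi y\|^2$, with $X$ of any rank. The triangle inequality through the midpoint of a segment of length $R$ gives $f(R)\le4Kf(R/2)$. Apply (5) with $\rho=R/2$ and $w=R/4$. Lemma 4 gives $e^{R/4}\le(1+8K^2)^r$, so $r\gtrsim\Lambda$. ∎

### B.3 Upper bound in Theorem 2

Let $Y$ be the ball of radius $R$. It inherits $(n,\gamma)$-covers from $X$, with constants independent of $R$. Take $a=1/2$, $A=K^{1/5}$, $\tau=A^2$ and $s_*=\infty$ in Lemma 7.

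A ball of radius $u$ in $X$ has volume between $cu^{\dim X}$ and $Cu^{\dim X}e^{Cu}$. Let $s\le2R$, and consider an $s$-separated subset of a ball of radius $\tau^2s$ in $Y$. The open $s/2$-balls about its points are disjoint and lie in a ball of $X$ of radius $\min\{2\tau^2s,3R\}$. For $s>2R$, such a subset has at most one point. So we may take $\log M\lesssim R+\log K$.

Lemma 7 gives dimension $\lesssim\Lambda$ and
$$A^{-4}d(x,y)\le\|\Psi x-\Psi y\|^2\le C^2d(x,y).$$
For large $K_0$, we have $A\ge A_0$ and $C^2A^4\le K$. This is a $K$-lift with loss $f(t)=A^{-4}t$. ∎

### B.4 Upper bound in Theorem 3

We construct a $K^C$-lift of dimension $\lesssim\sqrt\Lambda\log\Lambda$ for every $K\ge2$. Applying this with $K^{1/C}$ in place of $K$ proves (ii).

Both factors satisfy Lemma 8, and we may use a common $\lambda$. Put
$$m=\lceil\sqrt\Lambda\rceil,\qquad\theta_j=\frac{\pi j}{2(m+1)}\quad(1\le j\le m).$$
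For each $j$, apply Lemma 8 to $X_1$ with $a=\lambda\cos\theta_j$, and to $X_2$ with $a=\lambda\sin\theta_j$. Let $P_j(x,y)$ be the product of the hyperbolic cosines of the two image distances. By Lemma 9, and by adding generators in separate coordinates,
$$S=\frac1m\sum_{j=1}^m(P_j-1)$$
is a Bregman divergence with a smooth, strictly convex generator. Its dimension is
$$\lesssim\sum_{j=1}^m\frac1{\sin\theta_j\cos\theta_j}\lesssim m\log(2m).$$

Write $(d_1,d_2)=t(\cos\theta,\sin\theta)$, where $t=d(x,y)\le2R$ and $\theta\in[0,\pi/2]$. Put $E(t)=e^{\lambda t}/\sqrt{1+\lambda t}$. Uniformly in $j$,
$$P_j\asymp e^{\lambda t\cos(\theta-\theta_j)}.$$
We use $u^2/3\le1-\cos u\le u^2/2$ for $|u|\le\pi/2$, and $t\le2m^2\log K$. Comparing a Gaussian sum with an integral gives
$$S\lesssim\frac{e^{\lambda t}}m\sum_je^{-\lambda t(\theta-\theta_j)^2/3}\lesssim e^{\lambda t}\left(\frac1m+\frac1{\sqrt{1+\lambda t}}\right)\lesssim\sqrt{\log K}\,E(t).$$

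For the reverse inequality, put
$$\eta=\max\left\{\frac\pi{2(m+1)},\frac1{\sqrt{1+\lambda t}}\right\}\le1.$$
There are $\gtrsim m\eta$ indices $j$ with $|\theta-\theta_j|\le\eta$. Since $\lambda t\eta^2\lesssim\log K$, each has $P_j\gtrsim K^{-C}e^{\lambda t}$. Each also has $\cos(\theta-\theta_j)>1/2$. Hence, above a threshold $t_0>0$ depending only on $X$, each has $P_j\ge2$, and so $P_j-1\ge P_j/2$. The other terms of $S$ are nonnegative, so
$$S\gtrsim K^{-C}E(t)\qquad(t\ge t_0).$$

For $t\le t_0$, the uniform Lipschitz bounds give $S\lesssim t^2$. Since $X$ is locally doubling, Lemma 7 provides a bounded map $G$ satisfying (4), in a dimension depending only on $X$. Add $\|Gx-Gy\|^2$ to $S$.

The function $f=E-1$ is a loss. It is $\asymp t$ on $[0,t_0]$, and $\asymp E$ on $[t_0,\infty)$. Since $K\ge2$, constants can be absorbed into powers of $K$. Therefore, on the whole ball,
$$K^{-C'}f(t)\le S+\|Gx-Gy\|^2\le K^{C'}f(t).$$
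This is a convex $K^{2C'}$-lift of the required dimension. ∎

## References

- I. Abraham, Y. Bartal, O. Neiman. Embedding metric spaces in their intrinsic dimension. *SODA*, 2008.
- S. Acharyya, A. Banerjee, D. Boley. Bregman divergences and triangle inequality. *SDM*, 2013.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
- N. Balov. On the stochastic rank of metric functions. arXiv:0810.5549, 2008.
- A. Bhattacharya, P. Kar, M. Pal. On low distortion embeddings of statistical distance measures into low dimensional spaces. arXiv:0909.3169, 2009.
- M. Bonk, O. Schramm. Embeddings of Gromov hyperbolic spaces. *Geom. Funct. Anal.* 10, 2000.
- M. Bridson, A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- M. Develin, F. Santos, B. Sturmfels. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, 2005.
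- C. Druţu, M. Kapovich. *Geometric Group Theory*. AMS, 2018.
- A. Feragen, F. Lauze, S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *CVPR*, 2015.
- M. Gromov. *Asymptotic Invariants of Infinite Groups*. Cambridge University Press, 1993.
- A. Gu, F. Sala, B. Gunel, C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.
- S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- U. Lang, T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *Int. Math. Res. Not.*, 2005; arXiv:math/0410048.
- N. Muravya, A. Bespalov, A. Vozianova. Dimension thresholds for relative-error representations of finite metrics in pseudo-Euclidean spaces. arXiv:2610.24254, 2026.
- A. Naor, O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.* 28, 2012.
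- R. Nock, A. K. Menon, C. S. Ong. A scaled Bregman theorem with applications. arXiv:1607.00360, 2016.
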